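# Sharp distance thresholds for subcodes of list-decodable codes with large lists or small radius

Claude

*Autonomous unpublished manuscript*

## Abstract

Goldberg, Shangguan and Tamo showed that a linear $(r,L)$ list-decodable code over a large field has relative distance at least $\frac{L+1}{L}r$. They also showed that a nonlinear code close to the Singleton-type bound has a dense subcode of almost this distance. We determine how much distance is forced when neither linearity nor near-optimal size is assumed, provided that $L$ is large in terms of $r$, or that $r\le 3/10$ and $L\ge2$.

Let $\delta^*$ be the root of $\delta-\delta^L/L=r$. For fixed $\delta<\delta^*$ and large $n$, every $(r,L)$ list-decodable code of length $n$ is a union of boundedly many codes of distance greater than $\delta n$. For $\delta>\delta^*$ and alphabets that are large in terms of $n$, we construct such codes in which every subcode of distance greater than $\delta n$ has density $2^{-\Omega(n)}$. Their rate is within $O_r(1/L)$ of capacity.

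We also find the threshold over every fixed alphabet, for large $L$ or for $r\le1/8$; there the density in the construction is $n^{-\Omega(1)}$. Finally, when $L$ divides $rn$ and the density exceeds $1/2$, we show that the distance loss in the subcode theorem of Goldberg, Shangguan and Tamo is necessary up to an additive $L-1$.

## 1 Introduction

List-decoding, which goes back to Elias [Eli57] and Wozencraft [Woz58], lets a decoder return several candidates for the transmitted codeword. With one candidate, decodability is a statement about minimum distance. With two or more, a code may contain very close pairs of codewords. One can still hope to recover a large distance by passing to a subcode, and this is a useful first step in proving limitations of list-decodable codes [AGL24]. This paper studies how much distance that step can deliver.

We write $[Q]=\{1,\dots,Q\}$, $d(x,y)$ for the Hamming distance, and $B_t(y)$ for the Hamming ball of radius $t$ around $y$. The *rate* of a code $C\subseteq[Q]^n$ is $\frac1n\log_Q|C|$, and the *density* of a subcode $C'\subseteq C$ is $|C'|/|C|$.

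**Definition 1.1.** A code of length $n$ is *$(r,L)$ list-decodable* if no ball of radius $rn$ contains $L+1$ of its codewords. It is *$\delta$-separated* if any two distinct codewords are at distance greater than $\delta n$.

### 1.1 Summary of main results

**Known bounds on the distance.** Goldberg, Shangguan and Tamo [GST21, Proposition 6.5] proved that a linear $(r,L)$ list-decodable code over a field of size greater than $L$ has distance greater than $rn+\lfloor rn/L\rfloor$, for $r<\frac L{L+1}$ and $rn\in\mathbb N$. Liu and Qin [LQ26] extended this to generalized Hamming weights. For nonlinear codes of nearly optimal size, the following holds.

**Theorem 1.2** (Theorem 6.1 in [GST21]). *Let $\gamma\in(0,1)$, $r<\frac L{L+1}$ and $rn\in\mathbb N$. Let $\epsilon\ge0$ be an integer with $(L-1)(\epsilon+1)\le\lfloor rn/L\rfloor$, and let $Q$ be large in terms of $n,r,L,\gamma$. If $C\subseteq[Q]^n$ is $(r,L)$ list-decodable and has size $Q^{n-\lfloor\frac{L+1}Lrn\rfloor-\epsilon}$, then some subcode of density at least $\gamma$ has distance at least*
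$$\Big\lfloor\tfrac{L+1}Lrn\Big\rfloor-(L-1)(\epsilon+1)+1.$$

Asymptotically, this covers rates down to $1-r-\frac r{L-1}$. Without an assumption on the rate, the best bound we know of is due to Alrabiah, Guruswami and Li. It is closely related to [GN14, Theorem 15].

**Lemma 1.3** (Lemma 4.1 in [AGL24]). *In an $(r,L)$ list-decodable code, each codeword is within distance $(r+\frac{r^L}{2L})n$ of only $O_{r,L}(1)$ codewords.*

By greedy coloring, the code is then a union of boundedly many $(r+\frac{r^L}{2L})$-separated codes. The gain over $r$ is exponentially small in $L$, whereas for linear codes it is $r/L$.

**Question 1.4.** For which $\delta$ does every $(r,L)$ list-decodable code have a $\delta$-separated subcode whose density is bounded below independently of $n$ and of the code?

**The threshold over large alphabets.** Our main result shows that the exponentially small gain is the correct one, even for codes close to capacity.

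**Theorem 1.5.** *For every $r\in(0,1)$ there is $L_0$, with $L_0=2$ if $r\le3/10$, such that the following holds for all $L\ge L_0$. The equation*
$$\delta-\frac{\delta^L}{L}=r$$
*has a unique root $\delta^*$ in $(0,1)$, and $r<\delta^*<\frac{L+1}Lr$. For each fixed $\delta$ and all sufficiently large $n$:*

1. *If $\delta<\delta^*$, then every $(r,L)$ list-decodable code of length $n$, over any alphabet, is a union of $O_{r,L,\delta}(1)$ codes that are $\delta$-separated.*
2. *If $\delta<\frac{L+1}Lr$, then $L2^n$ such codes suffice.*
3. *If $\delta>\delta^*$, then for every $Q\ge Q_0(n,r,L,\delta)$ there is an $(r,L)$ list-decodable code in $[Q]^n$ of rate at least $R$, all of whose $\delta$-separated subcodes have density at most $2^{-\kappa n}$.*

*Here $\kappa=\kappa(r,L,\delta)>0$, $R=R(r,L)>0$, and $R\ge1-r-O_r(1/L)$.*

For fixed $r$ and growing $L$ we have $\delta^*=r+(1+o(1))r^L/L$. So the gain in Lemma 1.3 can be doubled, and asymptotically no more. At $\delta^*$ the density that can be guaranteed drops from a constant to $2^{-\Theta(n)}$. For example, when $r=0.3$ and $L=5$, linear codes over large fields have relative distance at least $0.36$, while $\delta^*\approx0.30049$.

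Part 3 also shows that the rate hypothesis of Theorem 1.2 is needed. If the permitted gap to capacity is multiplied by a constant depending on $r$, no gain of order $1/L$ remains.

**The threshold over a fixed alphabet.** Let $P_w$ be the distribution on $\mathbb Z_q$ with mass $1-w$ at $0$ and mass $w/(q-1)$ at each other symbol. Let $\operatorname{pl}(\zeta_1,\dots,\zeta_L)$ be the largest multiplicity of a symbol among $\zeta_1,\dots,\zeta_L$. For independent samples from $P_w$, put
$$\tau_{q,L}(w)=1-\tfrac1L\,\mathbb E\operatorname{pl}(\zeta_1,\dots,\zeta_L).$$
Below, $h_q$ is the $q$-ary entropy function.

**Theorem 1.6.** *For every $q\ge2$ and $r\in(0,1-1/q)$ there is $L_0$, with $L_0=2$ if $r\le1/8$, such that the following holds for all $L\ge L_0$. The equation $\tau_{q,L}(\delta)=r$ has a unique root $\delta^*$ in $(0,1-1/q)$. For each fixed $\delta$ and all sufficiently large $n$:*

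1. *If $\delta<\delta^*$, then every $(r,L)$ list-decodable code in $[q]^n$ is a union of $O_{q,r,L,\delta}(1)$ codes that are $\delta$-separated.*
2. *If $\delta>\delta^*$, then there is an $(r,L)$ list-decodable code in $[q]^n$ of rate at least $R$, all of whose $\delta$-separated subcodes have density at most $n^{-\kappa}$.*

*Here $\kappa=\kappa(L)>0$, $R=R(q,r,L)>0$, and $R\ge1-h_q(r)-O_{q,r}(1/L)$.*

For binary codes with $L\in\{2,3\}$ and $r\le1/8$, the threshold is $\frac12(1-\sqrt{1-4r})$.

The function $\tau_{q,L}$ comes from the Plotkin-type bounds of Blinovsky [Bli86] and of Resch, Yuan and Zhang [RYZ22]. Our partition statements adapt their arguments and the counting in [GN14, AGL24]. The main new contribution is the construction. List-decodable codes with many words on a sphere of radius $(r+2^{-\Omega(L)})n$ were known [GN14]. Those words are far from one another, so they do not obstruct a partition. We need the close pairs to form a graph with no dense independent set.

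**Remark 1.7.** We do not determine the threshold when $L<L_0$. The alphabet in Theorem 1.5(3) is doubly exponential in $n$. Both constructions bound the density of separated subcodes, and neither forces a loss in asymptotic rate.

**Related results.** The same codes have no dense subcode that is average-radius list-decodable at radius $r$, unless the list size is exponential in $L$ (Corollary 4.6). In Proposition 5.1 we show that for $L\mid rn$, $\epsilon\ge1$ and $\gamma>1/2$, the distance in Theorem 1.2 cannot be increased by more than $L-1$.

### 1.2 Organization

Section 2 collects properties of $\tau_{q,L}$. Section 3 proves the partition statements. Section 4 gives the construction and completes the proofs of Theorems 1.5 and 1.6. Section 5 treats the sharpness of Theorem 1.2.

## 2 Preliminaries and notations

We handle both theorems together, using a parameter $q\in\{2,3,\dots\}\cup\{\infty\}$. The actual alphabet is $\mathbb Z_Q$. If $q$ is finite, then $Q=q$ and $\theta=1-1/q$. If $q=\infty$, then the alphabet of the construction grows with $n$, and we set
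$$\theta=1,\qquad h_\infty(x)=x,\qquad\tau_{\infty,L}(w)=w-w^L/L.$$
In both cases a ball of radius $xn$, with $x\le\theta$, has at most $Q^{(h_q(x)+o(1))n}$ points. We abbreviate $\tau=\tau_{q,L}$, and write $x_A$ for the restriction of a vector $x$ to a set $A$ of coordinates.

**Lemma 2.1** (Theorems 1, 2 and Lemma 3 in [RYZ22]). *Let $q$ be finite and $L\ge2$. For a distribution $P$ on $\mathbb Z_q$, let $f(P)$ be the expected plurality of $L$ independent samples from $P$. Then $f$ is Schur convex, and $w\mapsto f(P_w)$ is convex and nonincreasing on $[0,\theta]$.*

Thus $\bar\tau(w):=\tau(\min\{w,\theta\})$ is concave and nondecreasing on $[0,1]$. Every $P$ majorizes both $P_{1-P(0)}$ and the uniform distribution $P_\theta$, so
$$1-f(P)/L\le\bar\tau(1-P(0)).\tag{1}$$

For every $q$, the function $\tau$ is a nonconstant polynomial that is nondecreasing on $[0,\theta]$, and hence strictly increasing there. So $\tau(\delta)=r$ has at most one root $\delta^*$ in this interval. Moreover $\tau(w)<w$ for $w>0$, because the plurality is at least the number of zero samples and exceeds it with positive probability. Hence $\delta^*>r$.

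Call $r$ *small* if $q=\infty$ and $r\le3/10$, or if $q$ is finite and $r\le1/8$.

**Lemma 2.2.** *Fix $q$ and $r\in(0,\theta)$.*

*(a) For all large $L$ the root exists, $\delta^*\le r+2^{-\Omega(L)}$, and $\delta^*<\frac{L+1}Lr\le\frac{r+\theta}2$.*

*(b) If $r$ is small, then for every $L\ge2$ the root exists and $\delta^*<\min\{\frac38\theta,\frac{L+1}Lr\}$.*

*Proof.* (a) For finite $q$, the difference $w-\tau(w)$ is at most the probability that $0$ is not a most frequent symbol. By Hoeffding's inequality this is at most $q\exp(-(1-w/\theta)^2L/2)$. For $q=\infty$ the difference is $w^L/L$. In both cases it is $2^{-\Omega(L)}$ uniformly for $w\le(r+\theta)/2$. Therefore $\tau(\frac{L+1}Lr)>r$ for large $L$, and the assertions follow.

(b) Suppose $q=\infty$. Then $\tau(3/8)\ge39/128>3/10$, so $\delta^*<3/8$. It follows that $r=\delta^*(1-(\delta^*)^{L-1}/L)>\frac L{L+1}\delta^*$.

Now let $q$ be finite, and let $Z\sim\operatorname{Bin}(L,w)$ count the nonzero samples. Since $\operatorname{pl}\le\max\{Z,L-Z\}$,
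$$w-\tau(w)\le\psi(w)/L,\qquad\text{where }\psi(w):=\mathbb E\max\{2Z-L,0\}.$$
We claim that $\psi(w)<\frac L{L+1}w$ for $0<w<1/5$.

For $L\le4$, the inequality $\max\{2Z-L,0\}\le Z(Z-1)/(L-1)$ gives $\psi(w)\le Lw^2$, which suffices. For $L\ge5$, note that $\psi(0)=0$ and that $\psi$ is convex, being the Bernstein polynomial of a convex function. Using $\max\{2Z-L,0\}\le2^{2Z-L-1}$, we get
$$\psi(w)\le5w\,\psi(1/5)\le\tfrac52(4/5)^Lw<\tfrac56w.$$

Apply the claim to $w=\frac{L+1}Lr\le\frac3{16}\le\frac38\theta$. It gives $\tau(w)>r$, so $\delta^*<w$. ∎

## 3 List-decodable codes split into few codes of large distance

If every codeword has at most $\Delta$ others within distance $\delta n$, greedy coloring splits the code into $\Delta+1$ parts that are $\delta$-separated. It therefore suffices to bound $\Delta$.

### 3.1 Bounds for arbitrary alphabets

**Theorem 3.1.** *Let $C\subseteq[Q]^n$ be $(r,L)$ list-decodable, where $L\ge2$. Suppose that $rn$ and $\delta n$ are integers and $r<\delta\le\min\{1,\frac{L+1}Lr\}$. Then the number $\Delta$ of other codewords within distance $\delta n$ of a given codeword is at most $(L-1)\binom n{\delta n}$. If also $\delta^L>L(\delta-r)$, then*
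$$\Delta\le\binom L2\frac{\delta}{\delta^L-L(\delta-r)}.$$

*Proof.* Put $t=rn$ and $d=\delta n$, and let $c^1,\dots,c^\Delta$ be the other codewords within distance $d$ of $c$. For each $j$, choose a set $T_j$ of exactly $d$ coordinates outside which $c^j$ and $c$ agree.

Suppose that $L$ of these sets, say $T_1,\dots,T_L$, have $L(d-t)$ coordinates in common. Split these coordinates into $L$ blocks of size $d-t$. Let $y$ equal $c^j$ on block $j$, and $c$ outside the blocks. Then $d(y,c)\le L(d-t)\le t$. Also, $y$ and $c^j$ differ only inside $T_j$ and outside block $j$, so $d(y,c^j)\le t$. This contradicts list-decodability.

Hence any $L$ of the sets, with distinct indices, share fewer than $L(d-t)$ coordinates. In particular no set occurs $L$ times, which gives the first bound.

For the second bound, count the tuples $(i,j_1,\dots,j_L)$ with $i\in T_{j_1}\cap\dots\cap T_{j_L}$. Convexity bounds the count from below. Treating separately the tuples with a repeated index bounds it from above. We obtain
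$$n(\Delta\delta)^L\le\Delta^LL(d-t)+\binom L2\Delta^{L-1}d,$$
and the bound follows on dividing by $n\Delta^{L-1}$. ∎

To deduce parts 1 and 2 of Theorem 1.5, we may assume $\delta>r$. Round $rn$ and $\delta n$ down and use Lemma 2.2. For $\delta<\delta^*$, the denominator in Theorem 3.1 tends to $L(r-\tau(\delta))>0$.

### 3.2 Improved bounds for fixed alphabets

**Theorem 3.2.** *Let $q$ be finite and $L\ge2$. Suppose that $\delta\le\theta$, $\tau(\delta)<r$ and $\delta<\frac{L+1}Lr$. Then in every $(r,L)$ list-decodable code in $\mathbb Z_q^n$, each codeword has $O_{q,r,L,\delta}(1)$ others within distance $\delta n$.*

Together with Lemma 2.2, this proves Theorem 1.6(1).

We use the theorem of de Finetti and Ryll-Nardzewski [Kal05, Theorem 1.1]. Let $\zeta_1,\zeta_2,\dots$ be random symbols such that, for each $j$, all subsequences of length $j$ have the same law. The theorem states that the $\zeta_i$ are conditionally independent with common law $P$, given some random distribution $P$.

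*Proof.* Suppose the statement fails. After translation, there are $(r,L)$ list-decodable codes that contain $0$ and arbitrarily many nonzero words of relative weight at most $\delta$.

The *type* of a tuple of words is the joint law of their symbols at a uniformly random coordinate. Fix $k$ and order the nonzero words. For each $j\le k$, color the increasing $j$-tuples by their types, rounded to accuracy $1/k$. Ramsey's theorem gives a code with $k$ such words whose increasing $j$-tuples all have the same color, for every $j\le k$.

Let $k\to\infty$ along a subsequence on which the type of the first $j$ words converges for every $j$. The limits define a sequence $\zeta_1,\zeta_2,\dots$ to which the quoted theorem applies. Put $w=\Pr[\zeta_1\ne0]\le\delta$.

Let $Y$ be the least of the most frequent symbols among $\zeta_1,\dots,\zeta_L$, in the order $0<1<\dots<q-1$. By symmetry, $\rho:=\Pr[Y\ne\zeta_j]$ is the same for all $j\le L$. By (1) and Jensen's inequality,
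$$\rho=\mathbb E[1-f(P)/L]\le\bar\tau(w)\le\tau(\delta)<r.$$
Whenever $Y\ne0$, the plurality exceeds the number of zeros. Hence $W:=\Pr[Y\ne0]$ satisfies $w-\rho\ge W/L$.

Choose $r'\in(0,r)$ with $\delta-r'/L<r$. If $W\le r'$, put $Y'=Y$. Otherwise, use an independent coin to put $Y'=Y$ with probability $r'/W$ and $Y'=0$ with the remaining probability. In this second case $\Pr[Y'\ne0]=r'$ and
$$\Pr[Y'\ne\zeta_j]=w-\frac{r'}W(w-\rho)\le\delta-\frac{r'}L<r.$$
So in both cases $Y'$ differs from each of $0,\zeta_1,\dots,\zeta_L$ with probability less than $r$.

Apply the rule defining $Y'$, independently in each coordinate, to the first $L$ selected words. The length tends to infinity because $k\le q^n$. By Chebyshev's inequality, for large $k$ some outcome is within distance $rn$ of these $L$ words and of $0$. This is a contradiction. ∎

## 4 The thresholds cannot be improved

The construction has three steps. First we find a locally sparse set in an auxiliary space $[m]^D$ whose pairs at distance one form a graph with no dense independent set. Next we map this set to a list-decodable code. Finally we raise the rate by taking many translates.

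### 4.1 Thin sets

For $Y\subseteq[m]^D$, let $s(Y)$ be the number of coordinates on which $Y$ is not constant. A set is *$k$-thin* if each of its subsets $Y$ of size at most $k$ satisfies $s(Y)\ge|Y|-1$. A set is *independent* if it has no two points at distance one.

The next lemma combines the deletion method of Erdős [Erd59] with the counting argument of Kleitman and Winston [KW82].

**Lemma 4.1.** *Fix $k\ge3$. For large $D$ and $m=\lfloor D^{1/k^2}\rfloor$, there is a nonempty $k$-thin set $\Gamma\subseteq[m]^D$ whose independent subsets all have size at most $36|\Gamma|/m$.*

*Proof.* Put $N=m^D$, $p=m^2/D$ and $\mu=pN$. Select each point independently with probability $p$. With probability $1-o(1)$, the sample has $(1+o(1))\mu$ points.

For $3\le j\le k$, the expected number of selected $j$-sets $Y$ with $s(Y)\le j-2$ is at most
$$ND^{j-2}m^{(j-1)(j-2)}p^j=\mu\,m^{j(j-1)}/D\le\mu D^{-1/k}.$$
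So with probability $1-o(1)$, deleting a point from each such set leaves a $k$-thin set $\Gamma$ with $|\Gamma|\ge\mu/2$.

Next, join two points of $[m]^D$ if they are at distance one. In each of the $D$ directions, the space is partitioned into $N/m$ cliques. By convexity, any set $U$ with $|U|\ge2N/m$ induces a graph of average degree at least $D$.

Given an independent set $I$, start with $U=[m]^D$ and $J=\emptyset$. While $|U|>2N/m$, take the first vertex $v$ of maximum degree inside $U$, in a fixed order. If $v\notin I$, remove $v$ from $U$. If $v\in I$, add $v$ to $J$ and remove $v$ and its neighbors from $U$.

At the end, $|J|\le N/D$ and $J\subseteq I\subseteq J\cup U$. The final set $J$ determines every step of the process, and hence determines $U$. Therefore the expected number of selected independent sets of size $b=\lceil18\mu/m\rceil$ is at most
$$\sum_{j\le N/D}\frac{\mu^j}{j!}\,\frac{(2\mu/m)^{b-j}}{(b-j)!}\le m^{N/D}\frac{(3\mu/m)^b}{b!}\le m^{N/D}2^{-b}\le\big(m2^{-18m}\big)^{N/D}=o(1).$$
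So we may also require all independent subsets of $\Gamma$ to have size less than $18\mu/m\le36|\Gamma|/m$. ∎

A *$j$-star with center $z$* is a set of $j$ points, each differing from $z$ in exactly one coordinate, where these $j$ coordinates are distinct. The center may be any point of $[m]^D$.

**Lemma 4.2.** *Let $X\subseteq[m]^D$ be $|X|$-thin.*

*(a) The pairs of $X$ at distance one form a forest.*

*(b) Any $j$ points of $X\cap B_1(z)$ include a $(j-1)$-star with center $z$.*

*(c) Let $x,x'\in X$ be at distance two, and let $z,z'\in[m]^D$ be the two points at distance one from both. With at most one exception, the points of $X\cap B_2(x)\cap B_2(x')$ lie in $B_1(z)\cup B_1(z')$.*

*(d) If $|X|\ge3$ and $X$ has diameter at most two, then $X$ contains an $(|X|-1)$-star.*

*Proof.* (a) A coordinate that changes along a cycle changes at least twice. The vertex set $Y$ of a cycle would therefore have $s(Y)\le|Y|/2<|Y|-1$.

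(b) There are at least $j-1$ coordinates in which one of the points differs from $z$. Choose one point for each of $j-1$ such coordinates.

(c) Let $\Pi$ consist of the points that agree with $x$ outside the two coordinates where $x$ and $x'$ differ. Thinness gives $|X\cap\Pi|\le3$. Let $v\notin\Pi$ be within distance two of $x$ and $x'$. Its projection to $\Pi$ is within distance one of both, so the projection is $z$ or $z'$, and $v$ is at distance one from it. The only possible exception is a third point of $X\cap\Pi$.

(d) By (a), some $x,x'\in X$ are at distance two. Let $X_z$ and $X_{z'}$ be the sets of points of $X\setminus\Pi$ that project to $z$ and to $z'$.

If both sets are empty, then $|X|=3$ and $\{x,x'\}$ is a $2$-star. If only one is nonempty, say $X_z$, then the diameter condition forces $X\subseteq B_1(z)$, and (b) applies.

Otherwise, since $d(z,z')=2$, any $v\in X_z$ and $v'\in X_{z'}$ agree outside the two coordinates of $\Pi$. Thus $X_z=\{v\}$, $X_{z'}=\{v'\}$ and $s(X)=3$. So $|X|=4$, and $\{x,x',v\}$ is a $3$-star. ∎

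### 4.2 Constructions of list-decodable codes via thin sets

We use random coordinate sampling, as in the locality-sensitive hashing of Indyk and Motwani [IM98]. Fix $w\in(0,\theta)$ and put $\alpha=1-w/\theta$. Let $A\subseteq[D]$ contain each coordinate independently with probability $1-\alpha$.

Define a random labeling $\xi$ of $[m]^D$ as follows. If $q=\infty$, let $\xi(x)=x_A$. If $q$ is finite, let $\xi(x)=F(x_A)$, where $F$ is a uniformly random function to $\mathbb Z_q$. In both cases
$$\Pr[\xi(x)\ne\xi(x')]=\theta\big(1-\alpha^{d(x,x')}\big).\tag{2}$$

Consider a star with center $z$. Its points $x$ satisfy $x_A=z_A$ independently with probability $\alpha$, and the restrictions that differ from $z_A$ are pairwise distinct. For finite $q$, the differences $\xi(x)-\xi(z)$ are therefore independent with law $P_w$. For every $q$, an $L$-star $S$ satisfies
$$1-\tfrac1L\,\mathbb E\operatorname{pl}\big(\xi(x):x\in S\big)=\tau(w).\tag{3}$$

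A labeling partitions a set according to equality of labels. Call $\phi:[m]^D\to\mathbb Z_Q^n$ *$\eta$-faithful* if the following holds for every set $X$ of at most $L+2$ points: the partition of $X$ given by $x\mapsto\phi(x)_i$, for uniform $i\in[n]$, is within total variation distance $\eta$ of the partition given by $\xi$. For such a map, (2) and (3) hold up to an additive $\eta$ when averaged over the $n$ coordinates.

**Lemma 4.3.** *Fix $q,w,L$ and $\eta>0$. There is $\lambda>0$ such that, for large $n$ and $2\le m\le D$, an $\eta$-faithful map exists in each of the following cases:*

- *$q$ is finite and $D=\lfloor\sqrt n\rfloor$;*
- *$q=\infty$, $D=\lfloor2^{\lambda n}\rfloor$ and $Q\ge m^D$.*

*Proof.* For finite $q$, take $n$ independent copies of $\xi$. There are $2^{o(n)}$ sets $X$, each with boundedly many partitions. Hoeffding's inequality and a union bound give the result.

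Let $q=\infty$. Choose $t$ with $\binom{L+2}2\alpha^t\le\eta/4$, and take independent copies $A_1,\dots,A_n$ of $A$. Consider all $U\subseteq[D]$ of size at most $t\binom{L+2}2$. For small $\lambda$, the same union bound lets us assume that, for each such $U$, the empirical law of $A_i\cap U$ is within total variation distance $\eta/4$ of the law of $A\cap U$. Set $\phi(x)_i=x_{A_i}$, encoded injectively in $\mathbb Z_Q$.

Given $X$, choose for each pair $x,x'\in X$ a set of $\min\{t,d(x,x')\}$ coordinates where they differ. Let $U$ be the union of these sets. Restriction to $A$ and restriction to $A\cap U$ give the same partition of $X$, unless $A$ misses one of the chosen sets of size $t$. This event depends only on $A\cap U$. Its probability is at most $\eta/4$, so its empirical frequency is at most $\eta/2$. The total variation distance in question is thus at most $\eta/2+\eta/4+\eta/4$. ∎

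The next lemma shows that a large thin set maps into a small ball only if it is essentially a star. It also shows that the center of the ball is then nearly determined.

**Lemma 4.4.** *Fix $q$ and $r\in(0,\theta)$. There is $k_0=k_0(q,r)$ with the following property. Let $r\le w\le(r+\theta)/2$, and let $\phi$ be $\eta$-faithful with $\eta\le(L+1)^{-3}$. Let $X$ be a $k$-thin set of size $k$, where $k_0\le k\le L+1$. If $\phi(X)\subseteq B_{wn}(y)$, then some $z\in[m]^D$ satisfies*
$$X\subseteq B_1(z)\qquad\text{and}\qquad d(y,\phi(z))\le n/k^2.$$

*Proof.* All implied constants depend only on $q$ and $r$. Note that $\alpha$ is bounded away from $0$ and $1$, and that $\eta\le k^{-3}$.

**Finding a star.** As in the proof of the Johnson bound, represent the symbols by unit vectors with pairwise inner product $1-1/\theta$. Concatenating and scaling gives each word $u$ a unit vector $\hat u$, with $\langle\hat u,\hat v\rangle=1-d(u,v)/(\theta n)$.

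The vector of each $\phi(x)$, $x\in X$, has inner product at least $\alpha$ with $\hat y$. Let $N_3$ count the ordered pairs of $X$ at distance at least three. By Cauchy–Schwarz, (2) and Lemma 4.2(a),
$$\alpha^2k^2\le\sum_{x,x'\in X}\big(\alpha^{d(x,x')}+2\eta\big)\le3k+\alpha^2k^2-(\alpha^2-\alpha^3)N_3+2\eta k^2.$$
Hence $N_3=O(k)$.

So at least half of the points of $X$ are at distance at least three from only $O(1)$ others. Only $O(k)$ pairs have distance different from two, so for large $k$ two of these points are at distance exactly two. By Lemma 4.2(c) and (b), $X$ contains a $j$-star $S$ with $j\ge k/3$. Let $z$ be its center.

**Locating $y$.** Call a coordinate $i$ *regular* if, among the symbols $\phi(x)_i$ with $x\in S$, the symbol $\phi(z)_i$ occurs at least $\alpha j/2$ more times than any other. This depends only on the partition of $S\cup\{z\}$.

For the labeling $\xi$, regularity fails with probability $e^{-\Omega(k)}$ by Hoeffding's inequality. Indeed, for finite $q$ we have $P_w(0)-P_w(b)=\alpha$ for each $b\ne0$. For $q=\infty$, the label of $z$ occurs $\operatorname{Bin}(j,\alpha)$ times and every other label occurs at most once. By faithfulness, the fraction $\beta$ of irregular coordinates is $O(k^{-3})$.

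Put $\nu=d(y,\phi(z))/n$. Changing $\phi(z)$ in a regular coordinate increases its total distance to $\phi(S)$ by at least $\alpha j/2$. Changing it in an irregular coordinate decreases that total by at most $j$. Therefore
$$w\ge\frac1{jn}\sum_{x\in S}d(y,\phi(x))\ge w-\eta+\frac\alpha2(\nu-\beta)-\beta.$$
It follows that $\nu=O(k^{-3})$, so $\nu\le k^{-2}$ for large $k$.

**Excluding other points.** If $d(x,z)\ge2$, then (2) gives
$$d(y,\phi(x))/n\ge w(1+\alpha)-\eta-\nu>w$$
for large $k$. So $x\notin X$. ∎

Enlarge $k_0$ so that $k_0\ge2/h_q(r)$ and $h_q(k^{-2})\le1/k$ for all $k\ge k_0$. Choose $L_1=L_1(q,r)$ so that Lemma 2.2(a) holds for all $L\ge L_1$ and $2k_0/L_1<1-h_q(r)$. In particular $L_1>2k_0$. In Theorems 1.5 and 1.6 we take $L_0=2$ if $r$ is small, and $L_0=L_1$ otherwise.

Now let $L\ge L_0$ and $\delta>\delta^*$. By Lemma 2.2, we can choose $w\in(\delta^*,\delta)$ such that $w\le(r+\theta)/2$ if $L\ge L_1$, and $w\le\frac38\theta$ if $L<L_1$. Choose
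$$0<\eta<\min\{\delta-w,\ \tau(w)-r,\ (L+1)^{-3}\}.$$
Note that $\eta<w-r$. Take $D$ as in Lemma 4.3, take $m$ and $\Gamma$ from Lemma 4.1 with $k=L+1$, and let $\phi$ be $\eta$-faithful. In both alphabet regimes, $m^D=Q^{o(n)}$.

**Proposition 4.5.** *The code $K=\phi(\Gamma)$ is $(r,L)$ list-decodable, and its $\delta$-separated subcodes have density at most $36/m$.*

*Proof.* By (2), distinct points have images at distance at least $(w-\eta)n>0$, so $\phi$ is injective. Points at distance one have images at distance at most $(w+\eta)n<\delta n$. A $\delta$-separated subcode is therefore the image of an independent set, which gives the density bound.

Suppose that $X\subseteq\Gamma$ has $L+1$ points and $\phi(X)\subseteq B_{rn}(y)$. We claim that $X$ contains an $L$-star. For $L\ge L_1$ this follows from Lemmas 4.4 and 4.2(b).

For $L<L_1$ we have $\alpha\ge5/8$, so $1+\alpha+\alpha^2>2$. Two points at distance at least three would have images at relative distance at least
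$$w(1+\alpha+\alpha^2)-\eta>2r.$$
Hence $X$ has diameter at most two, and Lemma 4.2(d) proves the claim.

Let $S\subseteq X$ be an $L$-star. In each coordinate, the number of words of $\phi(S)$ that agree with $y$ is at most their plurality. By (3),
$$\frac1{Ln}\sum_{x\in S}d(y,\phi(x))\ge\tau(w)-\eta>r,$$
a contradiction. ∎

### 4.3 Codes with rate close to capacity

*Proof of Theorems 1.5(3) and 1.6(2).* We construct a list-decodable union of disjoint translates of $K$. By Proposition 4.5, its $\delta$-separated subcodes have density at most $36/m$. Since $m=\lfloor D^{1/(L+1)^2}\rfloor$, this is at most $2^{-\kappa n}$ for $q=\infty$ and at most $n^{-\kappa}$ for finite $q$.

**The case $L<L_1$.** Here $r$ is small, so $2r<\theta$. Greedily choose translates at distance greater than $2rn$ from one another. A ball of radius $rn$ meets at most one of them, so their union is list-decodable. Each choice excludes at most $|K|^2|B_{2rn}(0)|$ translation vectors. The rate is therefore at least $1-h_q(2r)-o(1)$, and we may take $R=(1-h_q(2r))/2$. Since $L<L_1(q,r)$, the bound $R\ge1-h_q(r)-O_{q,r}(1/L)$ is automatic.

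**The case $L\ge L_1$.** Put
$$H=h_q(r),\qquad g=2k_0/L,\qquad R=1-H-g>0,\qquad M=\lceil Q^{Rn}\rceil.$$
Choose $M$ translation vectors independently and uniformly from $\mathbb Z_Q^n$.

For nonempty $X\subseteq\Gamma$ with $|X|\le L+1$, let $V(X)$ count the words $y$ with $\phi(X)\subseteq B_{rn}(y)$. All these words lie in one ball of radius $rn$. If $|X|\ge k_0$, then by Lemma 4.4 they also lie in a union of at most $m^D$ balls of radius $n/|X|^2$. Hence $V(X)\le Q^{(v(X)+o(1))n}$, where
$$v(X)=\begin{cases}1/|X|&\text{if }|X|\ge k_0,\\ H&\text{otherwise.}\end{cases}$$
In both cases $v(X)\le H$.

By Proposition 4.5, a list of $L+1$ codewords in a ball of radius $rn$ must use $u\ge2$ translates. It is described by the indices of these translates and by nonempty sets $X_1,\dots,X_u\subseteq\Gamma$ of total size $L+1$. Order the sets so that $|X_1|\ge\dots\ge|X_u|$.

A random translate of $\phi(X_i)$ lies in a given ball of radius $rn$ with probability $V(X_i)/Q^n$. For fixed $X_1,\dots,X_u$, the expected number of such lists is therefore at most
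$$M^uQ^n\prod_{i=1}^u\frac{V(X_i)}{Q^n}\le M\,Q^{(E+o(1))n},\qquad E:=v(X_1)-\sum_{i=2}^u\big(H+g-v(X_i)\big).$$
Every term of the sum is at least $g$. We check that $E<0$.

- If $|X_2|\ge k_0$, then $E\le2/k_0-H-g\le-g$.
- If $|X_1|\ge L/2$, then $E\le2/L-g<0$.
- Otherwise $(u-1)k_0>L/2$, and $E\le H-(u-1)g<H-1<0$.

There are $Q^{o(n)}$ choices of the sets $X_i$, so the expected number of bad lists is $o(M)$. The expected number of intersecting pairs of translates is at most $M^2|K|^2/Q^n=o(M)$.

Fix an outcome with at most $M/2$ bad lists and intersecting pairs in total, and delete one translate from each. The remaining translates are disjoint, and their union is $(r,L)$ list-decodable. Its size is at least $M|K|/2\ge Q^{Rn}$. ∎

A code is *$(r,L')$ average-radius list-decodable* if any $L'+1$ distinct codewords have average distance greater than $rn$ from every word.

**Corollary 4.6.** *Let $r$ and $L$ be as in Theorem 1.5 or Theorem 1.6, and fix an integer $L'$ with $1\le L'<r/(\delta^*-r)$. There are $(r,L)$ list-decodable codes, with the rate and alphabet given in that theorem, in which every $(r,L')$ average-radius list-decodable subcode has density $2^{-\Omega(n)}$ or $n^{-\Omega(1)}$, respectively.*

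By Lemma 2.2(a), this allows $L'$ to be exponential in $L$.

*Proof.* Use the construction with $\delta=\frac{L'+1}{L'}r>\delta^*$. In such a subcode, each codeword has at most $L'-1$ others within distance $\delta n$. This is seen by taking the codeword itself as the center, as in [AGL24, Lemma 3.4]. The subcode is therefore a union of $L'$ codes that are $\delta$-separated. ∎

## 5 The distance loss near the Singleton-type bound is necessary

Theorem 1.2 loses $L-1$ in distance for each unit lost in the exponent of the code size. The following example shows that this exchange rate is exact.

**Proposition 5.1.** *Let $L\ge2$ and $rn=La$, where $a$ is a positive integer. Let $\epsilon\ge1$ be an integer with $(L-1)(\epsilon+1)\le a$ and $k:=n-(L+1)a-\epsilon\ge1$. For every sufficiently large even $Q$, there is an $(r,L)$ list-decodable code in $[Q]^n$ of size $Q^k$ in which every subcode of density greater than $1/2$ has distance at most*
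$$d:=(L+1)a-(L-1)\epsilon+1.$$

For these parameters Theorem 1.2 guarantees distance $d-(L-1)$.

*Proof.* We begin with the deletion argument of Brown, Erdős and Sós [BES73], whose sparse hypergraphs were brought into list-decoding in [GST21]. For a collection of $j$ words, let its *excess* be $\sum_{i=1}^n(j-n_i)$, where $n_i$ is the number of distinct symbols in coordinate $i$.

Choose $Q^k$ independent uniform words in $[Q/2]^n$. A given collection of $j$ words, $2\le j\le L+1$, has excess greater than $k(j-1)$ with probability $O_{n,L}(Q^{-k(j-1)-1})$. The expected number of such collections is $O_{n,L}(Q^{k-1})$. Deleting words, we obtain a set $C_0$ of exactly $Q^k/2$ words with no such collection. The words are distinct because $k<n$.

In coordinate $i$, any symbol occurs at most $1+j-n_i$ times among $j$ words. So for every nonempty $U\subseteq C_0$ with $|U|\le L+1$, and every $I\subseteq[n]$, the total number of agreements on $I$ between $U$ and any fixed word is at most
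$$|I|+k(|U|-1).\tag{4}$$

Identify $[Q]$ with $[Q/2]\times\{0,1\}$, fix a set $T$ of $d$ coordinates, and let
$$C=\{(c,\mathbf 0):c\in C_0\}\cup\{(c,\mathbf 1_T):c\in C_0\}.$$
A subcode of density greater than $1/2$ contains both copies of some $c$, and these are at distance $d$.

It remains to prove list-decodability. Take $L+1$ codewords and a word $y$. Let $U$ be the set of first components of these codewords, and let $U'\subseteq U$ consist of those that occur twice. Then $|U|+|U'|=L+1$.

If $U'=\emptyset$, then by (4) the total agreement with $y$ is at most
$$n+kL=(L+1)(n-rn)-L\epsilon.$$
Otherwise, note that in each coordinate of $T$ at most one of the two copies of a word agrees with $y$. Apply (4) to $U$ on $[n]$ and to $U'$ on $[n]\setminus T$. The total agreement is at most
$$n+(n-d)+k(L-1)=(L+1)(n-rn)-1.$$
In both cases some codeword agrees with $y$ in fewer than $n-rn$ coordinates, as required. ∎

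## References

[AGL24] O. Alrabiah, V. Guruswami and R. Li. AG codes have no list-decoding friends: approaching the generalized Singleton bound requires exponential alphabets. *SODA* 2024. arXiv:2308.13424.

[BES73] W. G. Brown, P. Erdős and V. T. Sós. Some extremal problems on $r$-graphs. In *New Directions in the Theory of Graphs*, Academic Press, 1973, 53–63.

[Bli86] V. M. Blinovsky. Bounds for codes in the case of list decoding of finite volume. *Problems of Information Transmission* 22 (1986).

[Eli57] P. Elias. List decoding for noisy channels. *IRE WESCON Convention Record*, part 2, 1957, 94–104.

[Erd59] P. Erdős. Graph theory and probability. *Canadian Journal of Mathematics* 11 (1959), 34–38.

[GN14] V. Guruswami and S. Narayanan. Combinatorial limitations of average-radius list-decoding. *IEEE Transactions on Information Theory* 60 (2014), 5827–5842.

[GST21] E. Goldberg, C. Shangguan and I. Tamo. Singleton-type bounds for list-decoding and list-recovery, and related results. arXiv:2112.05592.

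[IM98] P. Indyk and R. Motwani. Approximate nearest neighbors: towards removing the curse of dimensionality. *STOC* 1998, 604–613.

[Kal05] O. Kallenberg. *Probabilistic Symmetries and Invariance Principles*. Springer, 2005.

[KW82] D. J. Kleitman and K. J. Winston. On the number of graphs without 4-cycles. *Discrete Mathematics* 41 (1982), 167–172.

[LQ26] S. Liu and C. Qin. A Griesmer-type bound for list-decodable linear codes. arXiv:2607.18941.

[RYZ22] N. Resch, C. Yuan and Y. Zhang. Zero-rate thresholds and new capacity bounds for list-decoding and list-recovery. arXiv:2210.07754.

[Woz58] J. M. Wozencraft. List decoding. *Quarterly Progress Report, MIT Research Laboratory of Electronics* 48 (1958), 90–95.
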